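# The Limits of Estimating the Group-Blind Fairness-Accuracy Tradeoff with Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels and group labels suffice to estimate the best error of a fair classifier that may use the sensitive attribute. Sharma et al. [1], who showed this, suggest that classifiers without access to the attribute can be treated as well, with more samples. We show that in general no sample size suffices, and we compute exactly the minimax error that remains. The formula covers demographic parity and equal opportunity, all group proportions, every unfairness tolerance $\delta\in(0,1)$, and every accuracy of a calibrated predictor of the attribute. For demographic parity with equal groups and no predictor, it equals $(\sqrt{1+\delta}-\sqrt\delta)^2/4$ when $\delta\le1/3$. This is 16 percentage points at $\delta=0.05$. When the predictor is exact, estimation becomes possible: locating the curve to within $\epsilon$ in error and $\tau\le\epsilon$ in unfairness takes $\Theta(1/(\epsilon\tau))$ samples. With $k$ hard group labels per instance, the remaining ambiguity is $\Theta(1/(1+k\delta))$.

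## 1 Introduction

Consider binary classification with features $X$, a label $Y$ and a binary sensitive attribute $A$. The Bayes error is the mean of $\min\{c,1-c\}$, where the soft label $c$ is the posterior probability of $Y=1$. It can therefore be estimated from soft labels without seeing any instance [2, 3].

Sharma et al. [1] extend this idea to fairness constraints. From $N$ pairs $(c_i,a_i)$, they estimate points of the optimal tradeoff under demographic parity (DP) and equal opportunity (EOP) with bias $O(N^{-1/2})$. Their classifiers are *group-aware*: each group has its own threshold. Many deployed classifiers must be *group-blind*, that is, functions of $X$ alone. The conclusion of [1] proposes to reach this case through group-blind optimal classifiers or probabilistic predictors of $A$, and expects a higher sample complexity. We determine how far that proposal can go.

The obstacle is that the data do not show how much of $A$ is encoded in $X$. We bound the effect of this hidden information by an explicit function $W$, and we construct pairs of indistinguishable distributions that attain the bound in the limit (Theorem 3.3). The pairs satisfy the assumptions of [1]. Consequently, every estimator has worst-case bias at least $W/2$ at every sample size, and a shifted plug-in estimator attains this value as $N\to\infty$ (Theorem 4.1). The same function gives the largest possible gap between the curve of [1] and the best group-blind classifier.

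We then study two ways of supplying the missing information. With exact soft group labels, the minimax error at tolerance $\delta$ has order $\min\{1,(N\delta)^{-1/2}\}$, and the errors along the two axes of the curve trade off as $\epsilon\tau\asymp1/N$ (Theorem 4.2). With repeated hard group labels, order $1/\delta$ labels per instance are needed before the ambiguity becomes small (Theorem 4.4).

**Related Work**: Group-blind Bayes optimal fair classifiers are characterized in [4, 5, 6], and Lemma 3.1 restates the duality behind those results. Lipton et al. [7] show that blindness can cost accuracy under a fairness constraint. The closest quantitative work is by Hou and Zhang [8]. They study the excess risk of *learning* a fair classifier, and trace the cost of blindness to a Lagrange multiplier that can be of order $1/\delta$. That multiplier also drives our bounds, but our target is the optimal value. Kallus et al. [9] derive sharp identification regions for the disparity of a *fixed* classifier when only proxies of $A$ are available. Proxies that allow disparity to be controlled are studied in [10, 11]. To our knowledge, neither the exact worst-case gap nor the minimax error for the optimal group-blind tradeoff was known.

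Two proof devices are borrowed. Affine majorants over posterior beliefs are standard in Bayesian persuasion [12]. Moment matching for the absolute value comes from [13, 14], and the resolution $1/k$ of $k$ Bernoulli draws is known [15, 16]. What Theorem 4.4 adds is the dependence on $\delta$.

## 2 Notations and Assumptions

Let $c=\Pr(Y=1\mid X)$, $q=\Pr(A=1\mid X)$ and $r=2c-1$. A classifier $g$ takes values in $[0,1]$, read as the probability of predicting 1. Its error rate is $R(g)$. Its disparity $\Delta(g)$ is the positive rate (DP) or true positive rate (EOP) of group 1 minus that of group 0.

**Assumption 2.1** (Common soft label). $Y$ and $A$ are conditionally independent given $X$.

Under this assumption, $c$ is also the soft label $\eta(X,A)$ of [1], and blindness costs nothing until fairness is imposed. This is the favorable case. Without it, let $X$ and $A$ be independent fair bits. The models $Y=X$ and $Y=X\oplus A$ give the same law of $(\eta(X,A),q,A,Y)$, but their optimal group-blind fair errors are $0$ and $1/2$.

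**Assumption 2.2** (Calibrated group predictor). The predictor $\bar q=\bar q(X)$ satisfies $\Pr(A=1\mid c,\bar q)=\bar q$.

To treat both metrics together, put $\omega=1$ for DP and $\omega=2c=1+r$ for EOP. Define
$$s=\mathbb E\,\omega,\qquad p=\mathbb E[\omega A]/s,\qquad v=p(1-p).$$
Thus $p$ is the share of group 1 in the population (DP) or among the positives (EOP).

Fix $s_0\in(0,1]$. For $p\in(0,1)$ and $h\in[0,\infty]$, let $\mathcal P(p,h)$ be the class of distributions and predictors that satisfy both assumptions, have share $p$ and $s\ge s_0$, and obey
$$\mathbb E\big[\omega\,|q-\bar q|\big]\le h.$$
An estimator receives $N$ i.i.d. copies of $(c,\bar q,A,Y)$. When $h=\infty$, the choice $\bar q=\Pr(A=1\mid c)$ is always admissible, so this case describes having no predictor.

A distribution is *$L$-regular* if, within each group, $c$ has a density bounded by $L$ and is at least $1/2$ with positive probability. These are Assumptions 2.1 and 2.2 of [1]. It is *regular* if this holds for some finite $L$. Implied constants depend only on $p$ and $s_0$. The proofs are in the Appendix.

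## 3 Bayes Optimal Group-Blind Fair Classifiers

We consider the minimum of $R(g)$ subject to $|\Delta(g)|\le\delta$ over three sets of classifiers:

- $R_A(\delta)$ allows $g$ to depend on $(X,A)$. This is the curve of [1].
- $R_q(\delta)$ allows $g$ to depend on $X$. This group-blind curve is our target.
- $R_{\bar q}(\delta)$ allows $g$ to depend only on $(c,\bar q)$.

Clearly $R_A\le R_q\le R_{\bar q}$.

**Lemma 3.1** (cf. [4, 5, 6]). For $u\in\{A,q,\bar q\}$ and $\delta\ge0$,
$$1-2R_u(\delta)=\inf_{\lambda\in\mathbb R}\big\{D_u(\lambda)+2sv\delta|\lambda|\big\},\qquad D_u(\lambda)=\mathbb E\big|r-\lambda\omega(u-p)\big|.\tag{1}$$

The law of the data therefore determines the two outer curves. The next definition measures how much it leaves open about the middle one.

**Definition 3.2.** For $\lambda>0$, let

- DP: $e=\min\{p,1/\lambda\}$ and $f=\min\{1-p,1/\lambda\}$,
- EOP: $e=p$ and $f=\min\{1-p,1/(2\lambda)\}$.

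Write $x=p+z$, and put
$$\ell(z)=\frac{2ef+(f-e)z}{e+f},\qquad n(z)=p+x-2px.$$
Thus $\ell$ is the chord of $|z|$ over $[-e,f]$. Define
$$\theta=\max_{-e\le z\le f}\frac{2x(1-x)}{n(z)+\ell(z)},\qquad K_p(\lambda)=\theta\,\big(\ell(0)-2v\delta\big)_+,$$
$$W(\delta,h)=\frac12\ \max_{p'\in\{p,1-p\}}\ \sup_{\lambda>0}\ \lambda\min\{h,K_{p'}(\lambda)\}.$$

**Theorem 3.3** (Exact ambiguity of the group-blind tradeoff). Let $\delta\in(0,1)$. For both DP and EOP, the following holds:

1. Upper bound: Every member of $\mathcal P(p,h)$ satisfies
$$R_{\bar q}(\delta)-R_q(\delta)\le W(\delta,h),\qquad R_{\bar q}(\delta)-R_A(\delta)\le W(\delta,\infty).$$
2. Sharpness: For every $\gamma>0$, two regular members of $\mathcal P(p,h)$ have the same law of $(c,\bar q,A,Y)$, while their values of $R_q(\delta)$ differ by at least $W(\delta,h)-\gamma$.

The two distributions in part 2 share the curve $R_A$. Hence $W(\delta,\infty)$ is also the supremum of the price of blindness $R_q(\delta)-R_A(\delta)$.

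**Corollary 3.4** (Closed forms).

- DP with $p=1/2$:
$$W(\delta,h)=\frac{\xi(1-\xi)}{2(\xi+\delta)},\qquad \xi=\min\Big\{2h,\ \sqrt{\delta^2+\delta}-\delta,\ \frac{1-\delta}2\Big\}.$$
In particular, $W(\delta,\infty)$ equals $\frac12(\sqrt{1+\delta}-\sqrt\delta)^2$ for $\delta\le\frac13$, and $\frac14(1-\delta)$ for $\delta\ge\frac13$.
- EOP with any $p$: $W(\delta,\infty)\ge\frac12(1-\sqrt\delta)^2$, with equality whenever
$$(1-\sqrt\delta)^2\ \ge\ \sqrt\delta\,\frac{\max\{p,1-p\}}{\min\{p,1-p\}}.$$
For $p=1/2$, this includes all $\delta\le0.14$.

## 4 Estimating the Group-Blind Tradeoff Using Soft Labels

Let $\hat R_u$ be the plug-in estimator obtained by replacing every expectation in $s$, $p$ and (1) with a sample mean. If $\hat s=0$, set $\hat p=0$. Computing $\hat R_u$ is a one-dimensional convex minimization.

### 4.1 Estimation with an Imperfect Group Predictor

**Theorem 4.1** (Exact minimax error). Let $\delta\in(0,1)$ and $W=W(\delta,h)$. For both DP and EOP, the following holds:

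1. Bias: For every $N$ and every integrable estimator $T$,
$$\sup_{\mathcal P(p,h)}|\mathbb ET-R_q(\delta)|\ge W/2.$$
This remains true if the supremum is restricted to regular distributions.
2. Attainment: Throughout $\mathcal P(p,h)$, the estimator $T=\hat R_{\bar q}(\delta)-W/2$ satisfies
$$\mathbb E|T-R_q(\delta)|\le W/2+O\big((N\delta)^{-1/2}\big).$$
3. No predictor: If $h=\infty$, the estimator $T=\hat R_A(\delta)+W/2$ uses only the pairs $(c_i,a_i)$ and satisfies
$$\mathbb E|T-R_q(\delta)|\le W/2+O(N^{-1/2}).$$

With the data of [1], it is thus asymptotically minimax to estimate the group-aware curve and add a known constant. A predictor must be very accurate to help. For DP with equal groups and small $\delta$ and $\epsilon$, Corollary 3.4 shows that error $\epsilon$ requires $h$ to be at most about $2\epsilon\delta$.

### 4.2 Estimation with Exact Soft Group Labels

Now let $h=0$ and suppose that $q$ is observed. Call a curve $\hat R$ *$(\epsilon,\tau)$-accurate* if, for all $\delta\ge0$,
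$$\hat R(\delta+\tau)\le R_q(\delta)+\epsilon\quad\text{and}\quad R_q(\delta+\tau)\le\hat R(\delta)+\epsilon.$$

**Theorem 4.2.** For both DP and EOP, the following holds:

1. Error at one tolerance: For $0\le\delta\le1/32$, the minimax mean absolute error for $R_q(\delta)$ is $\Theta\big(\min\{1,(N\delta)^{-1/2}\}\big)$.
2. Sample Complexity: For $0<\tau\le\epsilon\le1/300$, producing an $(\epsilon,\tau)$-accurate curve with probability $2/3$ takes $\Theta\big(1/(\epsilon\tau)\big)$ samples.

The upper bounds are attained by $\hat R_q$, for every $p$ and without regularity. The lower bounds are proved for $p=1/2$ and hold for $6$-regular distributions.

**Remark 4.3.** Bounding the multiplier in (1) by $O(1/\delta)$ gives only $O(1/(\delta\sqrt N))$. The improvement arises because a large multiplier forces $\omega(q-p)$ to have small variance. At $\delta=0$, no estimator is uniformly consistent, even with exact soft labels for both the class and the group.

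### 4.3 Estimation with Repeated Group Labels

Suppose that each instance comes with $c$ and with $k$ conditionally independent $\mathrm{Bernoulli}(q)$ group labels. These may belong to $k$ people who share the same features. Let $W_k(\delta)$ be the supremum of the difference in $R_q(\delta)$ between two distributions that satisfy Assumption 2.1, have $p=1/2$, and give these data the same law.

**Theorem 4.4.** For both DP and EOP, all $k\ge1$ and all $0\le\delta\le1/32$,
$$W_k(\delta)=\Theta\Big(\frac1{1+k\delta}\Big).$$
The lower bound holds for $6$-regular distributions.

## 5 Numerical Illustration

The table evaluates the irreducible error $W/2$ from Corollary 3.4 at $p=1/2$. For comparison, ignoring the data and answering $1/4$ has error at most $0.25$.

| Setting | $\delta=0.01$ | $\delta=0.05$ | $\delta=0.10$ |
|---|---|---|---|
| DP, no predictor | 0.2048 | 0.1604 | 0.1342 |
| EOP, no predictor | 0.2025 | 0.1507 | 0.1169 |
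| DP, calibrated predictor with mean absolute error 0.005 | 0.1238 | 0.0413 | 0.0225 |

## 6 Conclusion

The instance-free approach of [1] extends to group-blind classifiers only up to an error $W/2$, which additional samples cannot reduce. A gap of up to $W(\delta,\infty)$ between a group-blind method and the group-aware curve need not indicate any weakness of the method. These are worst-case statements, and on a given distribution the interval $[R_A,R_{\bar q}]$ may be much shorter. We leave open the exact constants in Theorems 4.2 and 4.4, and the form of $W$ for more than two groups.

## A Helper Results

**Lemma A.1.** Let $D\ge0$ satisfy $D(0)\le1$, and put $\Psi_D(t)=\inf_\lambda\{D(\lambda)+t|\lambda|\}$. For $0\le t<t'$,
$$0\le\Psi_D(t')-\Psi_D(t)\le(t'-t)/t'.$$

*Proof.* The function $\Psi_D$ is nondecreasing and concave, with values in $[0,1]$. Hence $\Psi_D(t)\ge(t/t')\Psi_D(t')$. ∎

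For $B\sim\mathrm{Bernoulli}(x)$ and $x=p+z$, direct computation gives
$$n(z)=\mathbb E|B-p|,\qquad n(z)+z=2x(1-p),\qquad n(z)-z=2p(1-x).\tag{2}$$
For all real $b$ and $\lambda$, it also gives
$$\mathbb E\big[(2B-1)\big(b(B-p)-\lambda z\big)\big]=2\lambda x(1-x)+(b-\lambda)n(z).\tag{3}$$

When $\omega>0$, the ratio $\rho=r/\omega$ ranges over $I=[-1,1]$ for DP and over $I=(-\infty,1/2]$ for EOP.

**Lemma A.2** (Affine majorant). Fix $\lambda>0$, take $e,f,\ell,\theta$ from Definition 3.2, and put $\lambda_0=(1-\theta)\lambda$. Then $0\le\lambda_0\le\lambda$ and $\lambda_0(1-p)\le\lambda f$. Moreover, for all $\rho\in I$ and $z\in[-p,1-p]$,
$$G(\rho,z):=\mathbb E|\rho-\lambda_0(B-p)|-|\rho-\lambda z|\ \le\ \theta\lambda\,\ell(z).$$

*Proof.* On $[-e,f]$ we have $2x(1-x)-n(z)=z(1-2x)\le|z|\le\ell(z)$. Thus $0\le\theta\le1$.

Evaluate the ratio defining $\theta$ at $z=f$ and $z=-e$. By (2), $\theta\ge1-f/(1-p)$ and $\theta\ge1-e/p$. Equivalently,
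$$\lambda_0(1-p)\le\lambda f,\qquad\lambda_0p\le\lambda e.\tag{4}$$

The first term of $G$ is 1-Lipschitz in $\rho$. So $G$ is nondecreasing in $\rho$ up to $\lambda z$, and nonincreasing afterwards. There are three cases.

*Case $z\in[-e,f]$.* Here $G\le\mathbb E|Z|$, where $Z=\lambda_0(B-p)-\lambda z$. If the two values of $Z$ have the same sign, then $\mathbb E|Z|=\theta\lambda|z|\le\theta\lambda\ell(z)$. Otherwise $|Z|=(2B-1)Z$. Then (3) and the definition of $\theta$ give
$$\mathbb E|Z|=\lambda\big(2x(1-x)-\theta n(z)\big)\le\theta\lambda\ell(z).$$

*Case $z>f$.* Here $f<1-p$, so $\lambda f=\max I$. By (4),
$$G\le G(\lambda f,z)=\theta\lambda f-(\lambda+\lambda_0)(z-f).$$
This is at most $\theta\lambda\ell(z)$, because $\ell(f)=f$ and $|\ell'|\le1$.

*Case $z<-e$.* This occurs only for DP, with $-\lambda e=\min I$. By (4),
$$G\le G(-\lambda e,z)=\theta\lambda e-(\lambda+\lambda_0)(-z-e)\le\theta\lambda\ell(z).\qquad∎$$

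**Lemma A.3** (A regular family). Let $0<d\le1/4$. Let $c$ be uniform on $[1/4,3/4]$. Let $U\in[-1,1]$ be symmetric and independent of $c$, with $\Pr(U=0)\ge1/2$. Put
$$X=(c,U),\qquad q=\frac12+\frac{d\,r}\omega+\frac U4,$$
and draw $Y$ and $A$ independently given $X$. This distribution is $6$-regular and has $s=1$ and $p=1/2$. Whenever $\mathbb E|U|+2\delta\le d/2$,
$$R_q(\delta)=\frac12-\frac{\mathbb E|U|+2\delta}{8d}.$$

*Proof.* Since $|r/\omega|\le1$, we have $q\in[0,1]$ and $\Pr(A=1\mid c)\in[1/4,3/4]$. This gives $6$-regularity. The identities $\mathbb Er=\mathbb EU=0$ give $s=1$ and $p=1/2$.

By the symmetry of $U$ and $\mathbb E|r|=1/4$,
$$D_q(\lambda)=\mathbb E\max\Big\{|r|\,|1-\lambda d|,\ \frac{|\lambda|\omega|U|}4\Big\}\ \ge\ \frac{|1-\lambda d|}8+\frac{|\lambda|\,\mathbb E|U|}4,$$
with equality at $\lambda=1/d$. Add $\delta|\lambda|/2$ to both sides. Under the stated condition, the right side is then minimized at $\lambda=1/d$. Now apply (1). ∎

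## B Proofs for Section 3

**Proof of Lemma 3.1.** Put $\varphi=2g-1$. Assumption 2.1 gives
$$1-2R(g)=\mathbb E[\varphi r],\qquad\Delta(g)=\frac{\mathbb E[g\,\omega(A-p)]}{sv}=\frac{\mathbb E[\varphi\,\omega(A-p)]}{2sv}.$$
Conditioning on the input of $g$ replaces $A$ by $u$. With $y=\omega(u-p)$, it follows that
$$1-2R_u(\delta)=\max_{|\varphi|\le1}\ \inf_\lambda\big\{\mathbb E[\varphi(r-\lambda y)]+2sv\delta|\lambda|\big\}.$$
The pairs $(\mathbb E[\varphi r],\mathbb E[\varphi y])$ form a compact convex set. The minimax theorem therefore exchanges the maximum and the infimum, which gives (1). ∎

**Proof of Theorem 3.3.**

(1) **Upper bound**: Let $\lambda$ attain the infimum in (1) for $u=\bar q$. It exists because $\delta>0$. If $\lambda=0$, all three curves equal the Bayes error at $\delta$. If $\lambda<0$, exchange the names of the groups, which replaces $p$ by $1-p$. So assume $\lambda>0$.

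Using the same $\lambda$ in (1) for $u=q$ gives
$$2(R_{\bar q}-R_q)\le D_q(\lambda)-D_{\bar q}(\lambda)\le\lambda h.\tag{5}$$

Next use $\lambda_0$ from Lemma A.2 in (1) for $u=A$. Put $z=\bar q-p$, so that $\mathbb E[\omega z]=0$. Define
$$M=\theta\lambda\big(\ell(0)-2v\delta\big),\qquad H=G(\rho,z)-\theta\lambda\ell(z)\le0.$$
Given $(c,\bar q)$, the group $A$ is $\mathrm{Bernoulli}(\bar q)$. Points with $\omega=0$ contribute equally to $D_A$ and $D_{\bar q}$. Therefore
$$2(R_{\bar q}-R_A)\le D_A(\lambda_0)-D_{\bar q}(\lambda)-2sv\delta\theta\lambda=sM+\mathbb E[\omega H;\ \omega>0].\tag{6}$$
If $M\le0$, there is nothing to prove. Otherwise $M=\lambda K_p(\lambda)$. For DP we have $s=1$, so (5), (6) and $R_A\le R_q$ finish the proof.

For EOP, $s$ may exceed 1, and we need a sharper bound on $H$. Let
$$\lambda'=\max\Big\{\lambda,\frac1{2(1-p)}\Big\},\qquad\nu=\lambda/\lambda',\qquad M'=\lambda'K_p(\lambda').$$
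The numbers $e$ and $f$ are the same for $\lambda$ and $\lambda'$. Hence $M=\nu M'$ and $\lambda f=\nu/2$. We claim that
$$H\le M'\,(1-\nu-\rho+\lambda z).\tag{7}$$

For $\rho\le\lambda z$, the right side is nonnegative, so (7) holds. On $\lambda z\le\rho\le1/2$, which forces $z\le f$, the function $H$ is convex in $\rho$. It therefore suffices to check $\rho=1/2$.

At that point, (4) gives $G=\theta\lambda z$. Since $\ell(z)-z=\ell(0)(1-z/f)$,
$$H=-\theta\lambda\ell(0)(1-z/f)\le-\nu M'(1-z/f).$$
The right side of (7) exceeds the last expression by $\frac12M'(1-\nu z/f)\ge0$. This proves (7).

Now $\omega(1-\rho)=1$ whenever $\omega>0$. Substituting (7) in (6) gives
$$2(R_{\bar q}-R_A)\le s\nu M'+M'(1-\nu s)=\lambda'K_p(\lambda').$$
Together with (5) and $\lambda\le\lambda'$, this proves both inequalities.

(2) **Sharpness**: Since the groups may be exchanged, it suffices to approach $\frac12\lambda\min\{h,K_p(\lambda)\}$ for a fixed $\lambda$ with $K_p(\lambda)>0$.

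Take $e,f>0$ slightly smaller than in Definition 3.2, and let $\ell$ be their chord, with $\ell(0)>2v\delta$. Choose $z\in[-e,f]$, write $x=p+z$, and set
$$m=\frac{\ell(0)-2v\delta}{n(z)+\ell(z)},\qquad m_-=\frac{f-m(f-z)}{e+f},\qquad m_+=\frac{e-m(e+z)}{e+f}.$$
By continuity, $2x(1-x)m$ can be made arbitrarily close to $K_p(\lambda)$.

Since $n(z)\ge|z|$,
$$n(z)+\ell(z)\ \ge\ \ell(0)\max\Big\{\frac{e+z}e,\frac{f-z}f\Big\}.$$
Hence $m_-$ and $m_+$ are positive. The three weights sum to 1, and $-em_-+zm+fm_+=0$.

*The observable law.* Create three types $j$, with $z_j=-e,z,f$ and weights $m_j=m_-,m,m_+$ respectively. Give type $j$ the predictor value $\bar q=p+z_j\in(0,1)$. Give it the soft label $c_j\in(0,1)$ determined by $r_j/\omega_j=\lambda z_j$, and the probability $m_j/\omega_j$.

These probabilities sum to 1, because $1/\omega_j$ equals $1$ for DP and $1-\lambda z_j$ for EOP. Given the type, draw $Y$ and $A$ independently with means $c_j$ and $\bar q$. Then $s=1$, and the share of group 1 is $p$.

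*The two feature spaces.* Choose $m'\le m$ such that
$$h':=2x(1-x)m'=\min\{h,\ 2x(1-x)m\}.$$
Under $P_0$, the feature $X$ is the type. Under $P_1$, it also reveals $A$ on an independently chosen fraction $m'/m$ of the middle type. The predictor errors are $0$ and $h'$. Both distributions therefore lie in $\mathcal P(p,h)$, and they have the same observable law.

*The two values.* Under $P_0$ we have $D_q(\lambda)=0$, so $1-2R_q(\delta)\le2v\delta\lambda$.

For $P_1$, note that
$$em_-+fm_+=\ell(0)-m\ell(z)=2v\delta+m\,n(z).$$
Discard the contribution of the unrevealed part of the middle type, and bound that of the revealed part by (3). For every real $b$,
$$\begin{aligned}
D_q(b)+2v\delta|b|&\ge|b-\lambda|\big(2v\delta+m\,n(z)\big)+\lambda h'+(b-\lambda)m'n(z)+2v\delta b\\
&\ge2v\delta\lambda+\lambda h'.
\end{aligned}$$
The two values of $R_q(\delta)$ thus differ by at least $\lambda h'/2$.

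*Regularity.* Add independent uniform noise on $[-\zeta,\zeta]$ to $c$. Include the noise in $X$, and draw $Y$ from the new soft label. Since $\omega$ is affine in $c$, this preserves $s$, $p$, calibration and the predictor errors. The two observable laws remain equal.

For small $\zeta$, both distributions are regular, since the type $z_j=f$ has $c_j>1/2$ and contains both groups. The noise changes $D_q(b)$ by at most $2\zeta(1+|b|)$, and all minimizers in (1) satisfy $|b|\le1/(2v\delta)$. The change in $R_q(\delta)$ therefore vanishes as $\zeta\to0$. ∎

**Proof of Corollary 3.4.**

**DP**: For $p=1/2$, we have $e=f$, $\ell\equiv f$ and $n\equiv1/2$. Thus $2K_p(\lambda)=(2f-\delta)_+/(1+2f)$. This is constant for $\lambda\le2$, so only $\lambda=1/f\ge2$ matters.

Put $\xi=2K_p(\lambda)\in(0,(1-\delta)/2]$. Then $\lambda=2(1-\xi)/(\xi+\delta)$, and
$$2W=\sup_\xi\ \frac{1-\xi}{\xi+\delta}\,\min\{2h,\xi\}.$$
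The expression is nonincreasing for $\xi\ge2h$. The function $\xi(1-\xi)/(\xi+\delta)$ increases up to $\sqrt{\delta^2+\delta}-\delta$ and then decreases. The formula follows.

**EOP**: Again, only $\lambda=1/(2f)$ with $f\le1-p$ matters. Put
$$\sigma=\frac f{(1-p)(p+f)}\in(0,1],\qquad t=(1-p)\sigma.$$
Then $\ell(0)=2v\sigma$ and $n(z)+\ell(z)=2p(1-x)+2tx$. Consequently,
$$\lambda K_p(\lambda)=\Big(1-\frac\delta\sigma\Big)_+\Phi(\sigma),\qquad\Phi(\sigma)=\max_{0<x\le p+f}\ \frac{1-t}{p/x+t/(1-x)}.$$

Let $\sigma_0\in(0,1)$ solve $(1-\sigma)^2=\sigma p/(1-p)$. For $\sigma\le\sigma_0$, the maximum is at $x=p+f$, and $\Phi=1-\sigma$. For $\sigma>\sigma_0$, it is interior, and $\Phi=(1-t)/(\sqrt p+\sqrt t)^2\ge1-\sigma$. Taking $\sigma=\sqrt\delta$ gives the lower bound.

In these two ranges, $-\sigma\Phi'/\Phi$ equals
$$\frac\sigma{1-\sigma}\qquad\text{and}\qquad\frac t{1-t}+\frac{\sqrt t}{\sqrt p+\sqrt t},$$
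respectively. Both expressions increase, and they agree at $\sigma_0$. Meanwhile, $\sigma\frac d{d\sigma}\log(1-\delta/\sigma)=\delta/(\sigma-\delta)$ decreases. If $\sqrt\delta\le\sigma_0$, the stationary point $\sigma=\sqrt\delta$ is therefore the global maximum. The stated condition ensures this for both $p$ and $1-p$. ∎

## C Proofs for Section 4

**Proof Sketch**: The plug-in error is governed by $\mu=\mathbb E|\omega(u-p)|$. Apart from a term of order $N^{-1/2}$, it can be read in two ways: as a vertical error of order $(N\mu)^{-1/2}$, or as a horizontal error of order $(\mu/N)^{1/2}$. Their product is $1/N$. The lower bounds compare two distributions from Theorem 3.3 or Lemma A.3.

**Lemma C.1** (Plug-in error). Fix $u\in\{A,q,\bar q\}$, and put $y=\omega(u-p)$, $\mu=\mathbb E|y|$ and $V=sv$. There are nonnegative random variables $Z_0,Z_1$, with $\mathbb EZ_0=O(N^{-1/2})$ and $\mathbb EZ_1\le15\sqrt{\mu/N}$, for which the following holds simultaneously for all $\delta\ge0$:

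1. If $Z_1\le2V\tau$, then $\hat R_u(\delta+\tau)\le R_u(\delta)+Z_0$ and $R_u(\delta+\tau)\le\hat R_u(\delta)+Z_0$.
2. If $\delta>0$, then $|\hat R_u(\delta)-R_u(\delta)|\le Z_0+Z_1/(4V\delta)$.
3. If $\mu>0$, then $|\hat R_u(\delta)-R_u(\delta)|\le Z_0+2Z_1/\mu$.

In particular, $\mathbb E|\hat R_u(\delta)-R_u(\delta)|=O((N\delta)^{-1/2})$ for $0<\delta\le1$.

*Proof.* Write $D=D_u$. Let $D_N$ be its sample version with the true $p$, and let $\hat D$ be the version with $\hat p$. Since $\hat s(\hat p-p)$ equals the sample mean $\bar y$,
$$|\hat D(\lambda)-D_N(\lambda)|\le|\lambda|\,|\bar y|.$$

For $y\ne0$, the right derivative of $|r-\lambda y|$ in $\lambda$ is $|y|\,(2\,\mathbb I(r/y\le\lambda)-1)$. Symmetrize, sort the sample by $r_i/y_i$, and apply Doob's $L^2$ inequality to the resulting partial sums. This gives
$$\mathbb E\sup_\lambda\Big|\frac1N\sum_i|y_i|\,\mathbb I(r_i/y_i\le\lambda)-\mathbb E\big[|y|\,\mathbb I(r/y\le\lambda)\big]\Big|\le4\sqrt{\mathbb Ey^2/N}.$$
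Put $Z_1=|\bar y|+\sup_\lambda|D_N'-D'|$. Since $\mathbb Ey=0$ and $\mathbb Ey^2\le2\mu$, we get $\mathbb EZ_1\le10\sqrt{2\mu/N}$. With $Z=|D_N(0)-D(0)|$, integration yields
$$|\hat D(\lambda)-D(\lambda)|\le Z+Z_1|\lambda|\quad\text{for all }\lambda.\tag{8}$$

Next, $V=\alpha\beta/(\alpha+\beta)$, where $\alpha=\mathbb E[\omega u]$ and $\beta=\mathbb E[\omega(1-u)]$. This is 1-Lipschitz in each argument, so $\mathbb E|\hat V-V|\le2/\sqrt N$. By Lemma A.1,
$$|\Psi_{\hat D}(2\hat V\delta)-\Psi_{\hat D}(2V\delta)|\le|\hat V-V|/V.$$
Set $Z_0=Z+|\hat V-V|/V$.

By (8), $\Psi_{\hat D}(t)\le\Psi_D(t+Z_1)+Z$, and the same holds with $D$ and $\hat D$ exchanged. This proves part 1. Combined with Lemma A.1, it proves part 2.

Part 3 is trivial if $Z_1>\mu/2$. Otherwise, dividing (8) by $|\lambda|\to\infty$ shows that the sample version of $\mu$ is at least $\mu/2$. Both $D$ and $\hat D$ are then at least $|\lambda|\mu/2-1$, and both are at most 1 at zero. The two infima may thus be restricted to $|\lambda|\le4/\mu$, where (8) gives the claim.

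For the last statement, use part 2 if $\mu\le\delta$ and part 3 otherwise. ∎

**Proof of Theorem 4.1.**

(1) **Bias**: An estimator has the same expectation under the two distributions of Theorem 3.3(2). Its bias is therefore at least $(W-\gamma)/2$ under one of them. Let $\gamma\to0$.

(2) **Attainment**: Theorem 3.3(1) gives $R_q\in[R_{\bar q}-W,R_{\bar q}]$. Apply Lemma C.1 with $u=\bar q$.

(3) **No predictor**: Theorem 3.3(1) also gives $R_q\in[R_A,R_A+W]$. Apply Lemma C.1(3) with $u=A$, for which $\mu=2sv$. ∎

**Proof of Theorem 4.2.**

**Upper bounds**: Part 1 follows from Lemma C.1, since both $\hat R_q$ and $R_q$ lie in $[0,1/2]$.

For part 2, let $N\ge C/(\epsilon\tau)$. Then $\mathbb EZ_0=O(\epsilon/\sqrt C)$. If $\mu\le\tau/\epsilon$, then $\mathbb EZ_1\le15\tau/\sqrt C$, and we use Lemma C.1(1). If $\mu>\tau/\epsilon$, then $\mathbb EZ_1/\mu\le15\epsilon/\sqrt C$, and we use Lemma C.1(3) and the monotonicity of both curves. In either case, Markov's inequality gives the result for large $C$.

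**Lower bounds**: In Lemma A.3, let $U$ equal $+1$ and $-1$ with probability $m/2$ each, and $0$ otherwise. Call this distribution $Q_m$ and its curve $R^{(m)}$. Compare $m_0=d/8$ with $m_1=m_0+w$, where $0<w\le d/8$. By data processing, the Kullback–Leibler divergence between the two laws of $N$ observations is at most
$$\frac{Nw^2}{m_0(1-m_0)}\le\frac{9Nw^2}d.\tag{9}$$

For part 1, take $d=\max\{8\delta,1/(4N)\}$ and $w=\frac18\min\{d,\sqrt{d/N}\}$. Lemma A.3 applies to both distributions and gives
$$R^{(m_0)}(\delta)-R^{(m_1)}(\delta)=\frac w{8d}\ge\frac1{64}\min\big\{1,(8N\delta)^{-1/2}\big\}.$$
The bound (9) is at most $9/64$. By Pinsker's inequality, the total variation distance is below $1/2$. Every estimator thus has mean absolute error at least a quarter of this gap under one of the two distributions.

For part 2, take $d=\tau/(4\epsilon)$ and $w=9\tau\le d/8$. Lemma A.3 gives
$$R^{(m_0)}(2\tau)-R^{(m_1)}(0)=\frac{w-4\tau}{8d}=\frac{5\epsilon}2.$$
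An accurate curve satisfies $\hat R(\tau)\ge R^{(m_0)}(2\tau)-\epsilon$ under $Q_{m_0}$, and $\hat R(\tau)\le R^{(m_1)}(0)+\epsilon$ under $Q_{m_1}$. These events are disjoint, so the total variation distance must be at least $1/3$. Since (9) is at most $2916N\epsilon\tau$, Pinsker's inequality gives $N=\Omega(1/(\epsilon\tau))$. ∎

**Proof of Theorem 4.4.** Two distributions give the same data law exactly when they share the law of $c$ and the conditional moments $\mathbb E[q^j\mid c]$ for $j\le k$.

**Upper bound**: Such distributions also share $s$ and $p$. By Jackson's theorem, there is a linear operator that maps each 1-Lipschitz function on $[0,1]$ to a polynomial of degree at most $k$ within uniform distance $C/k$, where $C$ is absolute.

Apply this operator to $q\mapsto|r-\lambda\omega(q-p)|$, which is $|\lambda|\omega$-Lipschitz. The polynomial has the same expectation under both distributions. Their functions $D_q$ therefore differ by at most $2Cs|\lambda|/k$. By Lemma A.1, their values in (1) differ by at most
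$$\frac{2Cs/k}{s\delta/2+2Cs/k}=O\Big(\frac1{1+k\delta}\Big).$$

**Lower bound**: On the circle with normalized measure, consider the Jackson kernel
$$J(t)=\frac3{k(2k^2+1)}\Big(\frac{\sin kt}{\sin t}\Big)^4.$$
It has mean 1. Its Fourier coefficients are nonnegative, are supported on even frequencies of size at most $4(k-1)$, and sum to $J(0)\ge k$. Since $(\sin kt/\sin t)^2$ has mean $k$, the mean of $J(t)\sin^2t$ is at most $3/(2k^2)$.

Let $S_\pm=\sin t$, where $t$ has density $J(t)(1\pm\cos6kt)$. For $0\le j\le k$, the function $J(t)\sin^jt$ has degree below $6k$. These are therefore probability densities, and $S_+$ and $S_-$ share their first $k$ moments. Both variables are symmetric and satisfy $\mathbb E|S_\pm|\le\sqrt3/k\le2/k$.

The Fourier coefficient of $|\sin t|$ at an even frequency $j\ne0$ is $-2/(\pi(j^2-1))$. Only even frequencies between $2k$ and $10k$ enter the coefficient of $J(t)|\sin t|$ at $6k$. Hence
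$$\mathbb E|S_-|-\mathbb E|S_+|\ge2\cdot\frac2\pi\cdot\frac{J(0)}{(10k)^2}\ge\frac1{80k}.$$

Let $U_\pm$ equal $S_\pm/16$ with probability $1/2$, and $0$ otherwise. Use these variables in Lemma A.3 with $d=4\delta+1/(8k)\le1/4$. Its condition holds because $\mathbb E|U_\pm|\le1/(16k)$.

Given $c$, the variable $q$ is affine in $U$, so the two data laws agree. The two values of $R_q(\delta)$ differ by
$$\frac{\mathbb E|U_-|-\mathbb E|U_+|}{8d}\ge\frac1{2560\,(1+32k\delta)}.\qquad∎$$
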